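# Prior knowledge can block learning in deep linear networks trained on cycles of nearly identical tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear networks have no spurious local minima, and their exactly solved dynamics suggest that prior knowledge prevents learning only from exceptional initial weights. We show that arbitrarily small periodic changes of the task overturn this picture. We study gradient flow with whitened inputs near the saddle at which a network has learned the $m$ strongest modes of a task, assuming a spectral gap after these modes. As the learned modes follow the task, they rotate the unlearned ones and undo their alignment.

For zero-balanced networks of depth $L\ge3$, with $m\ge1$ and an even number of unlearned input or output dimensions, almost every cycle of sufficiently many nearby tasks lengthens the plateau of a mode of strength $\sigma$ from order $\sigma^{-(1-2/L)}$ to at least order $\sigma^{-(2-2/L)}$. We then determine when the plateau can last forever. Suitably chosen cycles of arbitrarily similar tasks trap a full neighbourhood of the saddle, including unbalanced weights, if and only if $L\ge3$, $m\ge1$ and the unlearned block is not $1\times1$. We apply this result to small random initialisation and to the ordering of a fixed dataset.

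## 1 Introduction

What a learner already knows can stand in the way of what it has yet to learn. In neural networks this appears as loss of plasticity: after training on many tasks, a network fails on problems that it could once have solved [1]. Since tasks rarely stay exactly fixed, it matters how much change is needed to cause such a failure.

Braun, Dominé, Fitzgerald and Saxe [2] studied prior knowledge through exact solutions for zero-balanced two-layer linear networks. Under their non-degeneracy condition, weights align with the current task and earlier knowledge is overwritten. Their example of failure, reversal learning, lies on the separatrix of a saddle, and small perturbations release it. Deeper linear networks have longer plateaus, but every local minimum is still global [3]. One might therefore expect a slightly varying task to be harmless, or even to help a network leave its saddles.

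Here we show that it can have the opposite effect. Learned modes respond quickly to changes in the task, and the unlearned modes are carried along because they remain orthogonal to them. When the task returns to its starting point, the unlearned modes come back rotated. With three or more layers, weak modes align too slowly to compensate. A network can then fail forever to learn structure that is present in every task it sees.

### 1.1 Contributions

All results concern gradient flow near a saddle with a spectral gap, for a reference task with whitened inputs.

- We derive exact equations for the rotation of unlearned modes by learned modes in zero-balanced networks of any depth (Section 3).
- For zero-balanced networks of depth at least three, and under a parity condition, we prove that almost every cycle of sufficiently many nearby tasks prolongs the plateau by a factor of at least order $1/\sigma$ (Section 4).
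- We characterise the saddles that arbitrarily small, specially constructed cycles can turn into permanent traps. The traps are open in weight space and persist under perturbation of the cycle (Section 5).
- We show that the rank-one traps capture small Gaussian initialisations with asymptotic probability at least one half. Under a spanning condition, the order of a fixed dataset alone can create a trap (Section 6).

### 1.2 Related work

Exact learning dynamics are known for aligned weights [4], and for balanced two-layer networks through a Riccati equation [5, 2]. Later work covers other initial scales [6, 7]. The evolution equations for deeper balanced networks come from [8, 9]. Convergence is studied in [10], and escape from small initialisation in [11, 12]. These analyses treat a fixed task, or successive tasks in two-layer networks.

Joudaki et al. [13] explain loss of plasticity through invariant manifolds of the gradient dynamics, and leave a theory of their stability open. Low-rank states are known to become attracting under stochastic gradient noise [14] and under weight decay [15]. Our dynamics contain neither. Liu and Mou [16] show that gradual task change preserves plasticity inside locally strongly convex basins, whereas we study saddles. Shumailov et al. [17] demonstrate that data order can disrupt training. We obtain a trap that provably lasts for all time.

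Our proofs borrow several ideas. The rotation is the holonomy of Kato's parallel transport [18, 19]. Stabilisation by periodic forcing is the subject of vibrational control [20], and averaging out a drive by rotations is the principle of dynamical decoupling [21]. We also use iterated integrals [22], a controllability argument for nilpotent groups [23], corrugations in the manner of Nash [24], and Poincaré's method of normal forms.

## 2 Preliminaries and setting

A linear network of depth $L\ge2$ computes $W=W_L\cdots W_1\in\mathbb R^{N_o\times N_i}$. It is trained on the mean squared error. Matrix norms and inner products are Frobenius.

**Assumption 2.1** *Every task has whitened inputs.*

A task is then specified by its input-output correlation $\Sigma$, and its excess loss is $\frac12\|W-\Sigma\|^2$. Gradient flow on a changing task is

$$\dot W_l=(W_L\cdots W_{l+1})^T(\Sigma(t)-W)(W_{l-1}\cdots W_1)^T.\tag{1}$$

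**Assumption 2.2** *Every hidden layer has at least $\min(N_i,N_o)$ units.*

Fix a reference task $\Sigma_*$ with singular values $s_1\ge s_2\ge\dots$, and a number $m\ge0$ of learned modes.

**Assumption 2.3** *$s_m>s_{m+1}>0$, where $s_0=\infty$.*

These three assumptions hold throughout. Put $p=N_o-m$ and $q=N_i-m$. In the singular bases of the reference task,

$$\Sigma_*=S\oplus Z_*,\qquad W_*=S\oplus0,$$

where $S=\operatorname{diag}(s_1,\dots,s_m)$ and $Z_*\in\mathbb R^{p\times q}$ is diagonal. The saddle $W_*$ represents the network's prior knowledge, and $Z_*$ is what remains to be learned.

A *cycle* is a finite list of tasks with positive durations, repeated forever. It is an *$\varepsilon$-cycle* if all its tasks satisfy $\|\Sigma-\Sigma_*\|<\varepsilon$.

Gradient flow on any loss conserves the imbalances $\Lambda_l=W_{l+1}^TW_{l+1}-W_lW_l^T$ [8]. A network is *zero-balanced* if they all vanish. In that case

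$$G=W_1^TW_1=(W^TW)^{1/L},\qquad H=W_LW_L^T=(WW^T)^{1/L},$$

and the triple $\theta=(W,G,H)$ obeys $\dot\theta=X_{\Sigma-W}(\theta)$, where

$$X_Z(\theta)=\big(\mathcal K Z,\;W^TZ+Z^TW,\;ZW^T+WZ^T\big),\qquad \mathcal KZ=\sum_{l=0}^{L-1}H^lZG^{L-1-l}.\tag{2}$$

For $L=2$, these are the statistics tracked in [2]. The operator $\mathcal K$ is self-adjoint. The singular values of $W$ satisfy, for almost every $t$ [9],

$$|\dot\sigma_j|\le L\|\Sigma-W\|\,\sigma_j^{2-2/L}.\tag{3}$$

In particular, a zero-balanced network keeps its rank.

Our baseline is the constant task $\Sigma_*$. If the next mode is aligned with it and has strength $\sigma$, then $\dot\sigma=L\sigma^{2-2/L}(s_{m+1}-\sigma)$. For $L\ge3$, the plateau therefore lasts a time of order $\sigma^{-(1-2/L)}$.

## 3 Exact dynamics of learned and unlearned modes

Consider a zero-balanced trajectory with $\sigma_m>\sigma_{m+1}$. Let $U(t)$ and $V(t)$ be Lipschitz orthogonal frames whose first $m$ columns span the leading left and right singular spaces. Then $U^TWV=B\oplus D$, with learned block $B$ and unlearned block $D$. Denote their triples by $\theta_B=(B,G_B,H_B)$ and $\theta_D=(D,G_D,H_D)$. Write

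$$U^T\dot U=\begin{bmatrix}A_U^B&-M_U^T\\M_U&A_U\end{bmatrix},\quad V^T\dot V=\begin{bmatrix}A_V^B&-M_V^T\\M_V&A_V\end{bmatrix},\quad U^T\Sigma V=\begin{bmatrix}\Sigma_{11}&\Sigma_{12}\\\Sigma_{21}&\Sigma_{22}\end{bmatrix}.$$

A pair of skew matrices $A=(A_U,A_V)$ acts on triples by the infinitesimal rotation

$$A\cdot(D,G,H)=(A_UD-DA_V,\,[A_V,G],\,[A_U,H]).$$

**Theorem 3.1** *Along such a trajectory,*

$$\dot\theta_B=X_{\Sigma_{11}-B}(\theta_B)-A^B\cdot\theta_B,\qquad\dot\theta_D=X_{\Sigma_{22}-D}(\theta_D)-A\cdot\theta_D,\tag{4}$$

$$M_UH_B-H_DM_U=\Sigma_{21}B^T+D\Sigma_{12}^T,\qquad M_VG_B-G_DM_V=\Sigma_{12}^TB+D^T\Sigma_{21}.\tag{5}$$

Thus the unlearned block is itself a deep linear network, trained on $\Sigma_{22}$ while being rotated. If its layers have size $r$, it aligns at a rate of order $r^{L-2}$. The rotation rate need not vanish as $r\to0$.

For $m\ge1$, put $\Omega(\xi)=\begin{bmatrix}0&-\xi^T\\\xi&0\end{bmatrix}$. Every matrix near $W_*$ has unique small coordinates $(y,D)$ given by

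$$W=e^{\Omega(\xi)}(B\oplus D)e^{-\Omega(\zeta)},\qquad y=(\xi,\zeta,B-S),\tag{6}$$

with $\xi\in\mathbb R^{p\times m}$ and $\zeta\in\mathbb R^{q\times m}$.

**Lemma 3.2** *In the frames (6), $\dot y=Y(\Sigma,y,\theta_D)$, where $Y$, $A$ and $\Sigma_{22}$ are analytic in $(\Sigma,y,\theta_D)$ near $(\Sigma_*,0,0)$. There are $\varepsilon_0,\delta_0,c>0$ such that, for tasks within $\varepsilon_0$ of $\Sigma_*$, the equation $\dot y=Y(\Sigma(t),y,0)$ preserves the ball $\|y\|\le\delta_0$ and contracts it at rate $c$. Every $\varepsilon_0$-cycle has a unique periodic solution $y_0(t)$ in this ball.*

Both statements are proved in Appendix A.

Let $A^0(t)$ be the value of $A$ along $y_0$. Solve $\dot P=-A_U^0P$ and $\dot Q=-A_V^0Q$ over one period, starting from the identity. We call the resulting pair $(P,Q)\in SO(p)\times SO(q)$ the *holonomy* of the cycle. For $L\ge3$, one period maps a weak unlearned block $D$ to $PDQ^T$, to leading order.

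## 4 Slowing under typical cycles

Rotations preserve $\operatorname{Tr}G_D$, so (4) gives

$$\tfrac{d}{dt}\operatorname{Tr}G_D=2\langle D,\Sigma_{22}\rangle-2\|D\|^2.\tag{7}$$

The first term drives learning and has order $r^L$. The second has order $r^{2L}$. A typical holonomy averages out the first term until it is no larger in order than the second.

**Theorem 4.1** *Let $L\ge3$ and $m\ge1$, and suppose that $p$ or $q$ is even. Fix $k\ge2\max(p,q)$. For Lebesgue-almost every choice of $k$ tasks within $\varepsilon_0$ of $\Sigma_*$ and $k$ durations, there are $c,C,\bar\sigma>0$ with the following property. Every zero-balanced network that starts with $\|y\|\le\delta_0/2$ and $\sigma_{m+1}=\sigma\in(0,\bar\sigma)$ satisfies*

$$\sigma_{m+1}(t)\le C\sigma\qquad\text{for }0\le t\le c\,\sigma^{-(2-2/L)}.$$

The proof is in Appendix B. The bound holds however well the initial weights are aligned. By comparison, interleaving the same tasks amounts to training on their constant average, and an aligned network then leaves the plateau in time of order $\sigma^{-(1-2/L)}$.

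The parity condition enters because rotations in odd dimensions fix an axis. If both $P$ and $Q$ do so, one component of the drive is not averaged out.

## 5 Permanent blocking

**Definition 5.1** *The saddle $W_*$ is **lockable** if, for every $\varepsilon>0$, there are an $\varepsilon$-cycle and an open set $\mathcal T$ of weights such that:*

1. *$\mathcal T$ contains every zero-balanced network with $W=W_*$;*
2. *every solution of (1) that starts in $\mathcal T$ satisfies $\|W(t)-W_*\|<\varepsilon$ for all $t\ge0$.*

The trap $\mathcal T$ is open in the full weight space. For $2\varepsilon<\|Z_*\|$, a trapped network has excess loss at least $\frac12(\|Z_*\|-2\varepsilon)^2$ on every task of the cycle, at all times.

**Theorem 5.2** *The saddle $W_*$ is lockable if and only if*

$$L\ge3,\qquad m\ge1,\qquad(p,q)\ne(1,1).$$

*When these conditions hold, one trap works for an open set of $\varepsilon$-cycles.*

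Each condition reflects a part of the mechanism. Depth makes alignment slow. Prior knowledge supplies the modes that generate the rotation. The unlearned block needs room to rotate. No condition relates $\varepsilon$ to the strength of the blocked modes.

The proof is in Appendix C. We first choose a motion of the strongest learned mode that cancels the drive in (7) to high order. The unlearned block slightly disturbs this motion, which creates an error larger than the damping term $-2\|D\|^2$. We cancel that error with short back-and-forth movements. The damping then dominates at the boundary of a small neighbourhood of the saddle.

## 6 Applications

**Learning from small random weights** The blocking knowledge need not be supplied in advance. A network can acquire it during training and then stop developing.

**Corollary 6.1** *Let $L\ge3$, $s_1>s_2>0$ and $(N_i,N_o)\ne(2,2)$, and take $m=1$. For every $\varepsilon>0$ there is an $\varepsilon$-cycle such that, if all weights are initialised independently from $\mathcal N(0,\alpha^2)$,*

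$$\liminf_{\alpha\to0}\ \Pr\big[\,\|W(t)-W_*\|<\varepsilon\text{ for all large }t\,\big]\ge\tfrac12.$$

The cycle is chosen without knowledge of $\alpha$ or of the sampled weights.

**Ordering a fixed dataset** The dataset itself need not change either.

**Corollary 6.2** *Let $(x_j,y_j)_{j=1}^n$ be a whitened dataset with correlation $\Sigma_*$, and let $W_*$ be lockable. Suppose that the pairs $(x_jx_j^T,y_jx_j^T)$ affinely span $\operatorname{Sym}(N_i)\times\mathbb R^{N_o\times N_i}$. For every $\varepsilon>0$ there is a periodic sequence of single examples, each trained by gradient flow for the same duration, that has a trap as in Definition 5.1. Each example occurs with frequency within $\varepsilon$ of $1/n$.*

Both corollaries are proved in Appendix D.

## 7 Discussion

A benign loss landscape for each task does not guarantee learning on a sequence of tasks, even when they are arbitrarily similar. In deep linear networks, existing knowledge converts small task changes into a rotation that prevents new modes from aligning. Two-layer saddles cannot be locked in this way, so exact two-layer solutions do not reveal the effect.

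Our results concern gradient flow and whitened data. Finite steps do not conserve the imbalance, and we make no infinite-time claim for them. The cycles of Theorem 5.2 are long and specially constructed, and their traps may be very small. For typical cycles we prove a longer plateau, and only for zero-balanced weights. Which short cycles block permanently, and whether the mechanism operates in nonlinear networks, remain open.

## A Appendix: Learned and unlearned modes

### A.1 Proof of Theorem 3.1

The field (2) is equivariant under orthogonal changes of the input and output bases. Hence $\tilde\theta=(U^TWV,V^TGV,U^THU)$ satisfies

$$\dot{\tilde\theta}=X_{U^T(\Sigma-W)V}(\tilde\theta)-(U^T\dot U,V^T\dot V)\cdot\tilde\theta.$$

All three components of $\tilde\theta$ are block diagonal. The diagonal blocks of this equation give (4). The lower left block of its $H$ component is

$$0=\Sigma_{21}B^T+D\Sigma_{12}^T-M_UH_B+H_DM_U.$$

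This is the first equation of (5), and the $G$ component gives the second. ∎

### A.2 Proof of Lemma 3.2

Expanding $e^{-\Omega}\frac{d}{dt}e^{\Omega}$ gives

$$M_U=\dot\xi+O(\|\xi\|^2\|\dot\xi\|),\qquad A_U=\tfrac12(\xi\dot\xi^T-\dot\xi\xi^T)+O(\|\xi\|^2\|\dot\xi\|),\tag{8}$$

and $A_U^B=O(\|\xi\|\|\dot\xi\|)$. The same formulas hold for $V$.

The matrices $G_B,H_B$ are analytic in $B$ near $S$, and the Sylvester equations (5) are invertible when $\theta_D$ is small. Solving them, and inverting the linear maps $\dot\xi\mapsto M_U$ and $\dot\zeta\mapsto M_V$, proves analyticity.

At $\Sigma=\Sigma_*$, to first order in $y$,

$$\Sigma_{21}=-\xi S+Z_*\zeta,\qquad\Sigma_{12}^T=-\zeta S+Z_*^T\xi,\qquad\Sigma_{11}=S.$$

Let $\ell_j=(\xi_j,\zeta_j)\in\mathbb R^{p+q}$ collect the $j$th columns, and put $F_Z=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}$. The linearisation in $y$ is

$$\dot\ell_j=-s_j^{1-2/L}(s_jI-F_Z)\ell_j,\qquad\dot B=-\sum_{l=0}^{L-1}S^{2l/L}(B-S)S^{2(L-1-l)/L},\tag{9}$$

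with $Z=Z_*$. This operator is symmetric, and it is negative definite whenever $\|Z\|_{\rm op}<s_m$.

By continuity, the symmetric part of $\partial_yY$ is at most $-cI$ on a small ball, for all nearby tasks. Since $Y(\Sigma,0,0)=O(\|\Sigma-\Sigma_*\|)$, we can choose $\varepsilon_0$ so that $\|Y(\Sigma,0,0)\|\le c\delta_0/2$. The ball is then invariant. The period map is a contraction of it, and so has a unique fixed point. ∎

## B Appendix: Proof of Theorem 4.1

Call a cycle *non-resonant* if

$$\det(P^{\otimes a}\otimes Q^{\otimes b}-I)\ne0\quad\text{for all odd }a,b\le L.\tag{10}$$

### B.1 Almost every cycle is non-resonant

By the implicit function theorem, $y_0(0)$ and hence $(P,Q)$ are analytic in the tasks and durations. These parameters range over a connected open set, so one non-resonant example suffices.

By transposition symmetry, assume that $p$ is even. Let $a_1,\dots,a_{2p}\in\mathbb R^p$ list the successive vertices of the unit squares in the coordinate planes $(1,2),\dots,(p-1,p)$, each traversed from the origin back to the origin. Use the tasks $e^{\Omega(\delta a_je_1^T)}\Sigma_*$, repeating the last one if $k>2p$.

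To first order in $\delta$, only $\ell_1$ moves. During task $j$ it relaxes towards $(\delta a_j,0)$ under the operator (9). Since $Z_*$ is diagonal, a step along the $i$th axis excites only the $i$th coordinates of $\xi_1$ and $\zeta_1$. As the durations tend to infinity, $\xi_1/\delta$ therefore traces the squares, while $\zeta_1/\delta$ moves out and back along lines and encloses no area.

Fix long durations and then take $\delta$ small. By (8), the eigenvalues of $P$ have arguments within $\delta^2/(4L)$ of $\pm\delta^2$, and those of $Q$ have arguments within $\delta^2/(4L)$ of zero. Every eigenvalue of the tensor product in (10) then has argument within $\delta^2/2$ of an odd multiple of $\delta^2$ of size at most $L\delta^2$. It cannot equal one.

### B.2 An almost conserved quantity

Fix a non-resonant cycle. Put $z=y-y_0(t)$, and write $G,H$ for $G_D,H_D$. Assign weight $2$ to the entries of $z,G,H$ and weight $L$ to those of $D$. When $\|z\|+\operatorname{Tr}G=O(r^2)$, a monomial of weight $j$ is $O(r^j)$.

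Let $\mathcal P$ be the finite-dimensional space spanned by monomials of weight less than $2L$ that contain exactly one factor from $D$. By (7),

$$\tfrac d{dt}\operatorname{Tr}G=g(t)+O(r^{2L}),$$

where $g(t)\in\mathcal P$ has periodic coefficients. Its term of weight $L$ is $2\langle Z_0(t),D\rangle$, where $Z_0$ is the value of $\Sigma_{22}$ along $y_0$.

Define $\mathcal L(t):\mathcal P\to\mathcal P$ by differentiating along the dynamics and retaining the monomials in $\mathcal P$. This never lowers weight. The weight-preserving part consists of the rotation $-A^0\cdot\theta_D$ and the part of $\dot z$ that is linear in $z,G,H$. It never raises the degree in $z$. Thus $\mathcal L$ is block triangular, with diagonal blocks induced by

$$\dot z=\partial_yY\,z,\qquad\dot\theta_D=-A^0\cdot\theta_D.$$

On polynomials of positive degree in $z$, the period map of this linear system has eigenvalues of modulus less than one. On the remaining blocks, its eigenvalues are eigenvalues of the tensor products in (10). None equals one. Consequently

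$$\partial_tf+\mathcal L(t)f=-g(t)\tag{11}$$

has a periodic solution $f(t)\in\mathcal P$.

Write $\langle\Xi(t),D\rangle$ for its term of weight $L$. The corresponding part of (11) is

$$\dot\Xi=-2Z_0-A_U^0\Xi+\Xi A_V^0.\tag{12}$$

Now consider the terms discarded in the definition of $\mathcal L$. Those with two factors from $D$ have weight at least $2L$. Those with none arise only when $D$ is replaced by $\mathcal K\Sigma_{22}$, which has weight at least $2L-2$. Therefore

$$\tfrac d{dt}(\operatorname{Tr}G+f)=\langle\Xi,\mathcal KZ_0\rangle+O(r^{2L}).$$

The function $\psi=\frac14\langle\Xi,\mathcal K\Xi\rangle$ is invariant under simultaneous rotation of $\Xi,G,H$. Equation (12) and the self-adjointness of $\mathcal K$ give

$$\dot\psi=-\langle\Xi,\mathcal KZ_0\rangle+\tilde g(t)+O(r^{2L}).$$

Here $\tilde g\in\mathcal P$ comes from the terms of $\dot G,\dot H$ that are linear in $D$, and has weight at least $3L-4>L$. Solve (11) again with $\tilde g$ in place of $g$. The solution $\tilde f$ has no term of weight $L$, so all its discarded terms are $O(r^{2L})$. Thus $I=\operatorname{Tr}G+f+\psi+\tilde f$ satisfies

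$$I=\operatorname{Tr}G+O(r^L),\qquad\dot I=O(r^{2L}).\tag{13}$$

Take $r^2=\operatorname{Tr}G(0)\asymp\sigma^{2/L}$, and follow the trajectory while $\operatorname{Tr}G\le2r^2$. Lemma 3.2 and its proof keep $y$ in the contracting ball and give $\frac d{dt}\|z\|\le-c\|z\|+O(r^2)$. Hence $z=O(r^2)$ from a time $O(\log(1/r))$ onwards. By (7), $\operatorname{Tr}G$ changes by only $o(r^2)$ before then. Afterwards, (13) shows that reaching $2r^2$ takes time at least $c\,r^{2-2L}\asymp\sigma^{-(2-2/L)}$. ∎

## C Appendix: Proof of Theorem 5.2

We use two standard facts from control theory [25].

- **Chow–Rashevskii theorem.** Suppose that left-invariant fields generate the Lie algebra of a connected Lie group. Then piecewise constant controls can follow any continuous path arbitrarily closely, with the same endpoints.
- **Averaging.** For a smooth system that is affine in uniformly bounded controls, weak convergence of the controls implies uniform convergence of the flows, on compact sets of times and initial states where the limiting flow exists.

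In Sections C.1–C.5, assume $L\ge3$, $m\ge1$ and $(p,q)\ne(1,1)$. Fix $\varepsilon'>0$ small compared with both $\varepsilon$ and $s_m-s_{m+1}$.

### C.1 A drive with no net effect

A *plan* consists of piecewise constant functions $w=(w_U,w_V)\in\mathbb R^p\oplus\mathbb R^q$ and $Z\in\mathbb R^{p\times q}$ on a finite interval. We require that the frames

$$\dot U_0=U_0\,\Omega(w_Ue_1^T),\qquad\dot V_0=V_0\,\Omega(w_Ve_1^T)\tag{14}$$

start and end at the identity, and that

$$\sup_t\|U_0(S\oplus Z)V_0^T-\Sigma_*\|<\varepsilon'.\tag{15}$$

By Weyl's inequality, (15) implies $\|Z\|_{\rm op}\le s_{m+1}+\varepsilon'<s_m$.

**Lemma C.1** *For every $k$ there is a plan on $[0,1]$ such that*

$$\int_{t_1<\dots<t_j}Z(t_1)\otimes\dots\otimes Z(t_j)\,dt=0\qquad(1\le j\le k).$$

*Proof.* These integrals form the *signature* of the plan, an element of the free step-$k$ nilpotent group $\mathbb G_k$ over $\mathbb R^{p\times q}$. Concatenation multiplies signatures [22]. Stretching time by $\lambda>0$, with $w$ divided by $\lambda$, multiplies level $j$ by $\lambda^j$. Both operations preserve plans. We prove by induction that every element of $\mathbb G_k$ is a signature.

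For $k=1$, the signatures form a convex cone. The fields in (14) generate $\mathfrak{so}(p+1)\oplus\mathfrak{so}(q+1)$. Given $(P,Q)\in SO(p)\times SO(q)$, we can therefore steer the frames to $(I\oplus P,I\oplus Q)$ close to a path $(I\oplus P_t,I\oplus Q_t)$. A piecewise constant $Z$ close to $P_t^TZ_*Q_t$ ensures (15). We can pause at the endpoint for any length of time, with any $Z$ within $\varepsilon'$ of $P^TZ_*Q$, and then retrace the path.

All these values of $Z$ lie in the closure of the cone. Since $p\ge2$ or $q\ge2$, the Haar average of $P^TZ_*Q$ is zero. The closure thus contains a ball around zero. The cone is dense and convex, so it is the whole space.

For the induction step, the kernel of $\mathbb G_k\to\mathbb G_{k-1}$ is a central vector space $\mathfrak z$. It is spanned by brackets $[a,b]$, with $a$ of degree one and $b$ of degree $k-1$. The signatures in $\mathfrak z$ form a convex cone. By induction, choose four plans with signatures $e^a,e^b,e^{-a},e^{-b}$ modulo $\mathfrak z$. Running each $n$ times, in this order, gives

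$$\exp(n^2[a,b]+nz)$$

for a fixed $z\in\mathfrak z$. The closure of the cone contains all brackets with both signs, so the cone is $\mathfrak z$. Any element of $\mathbb G_k$ can now be reached modulo $\mathfrak z$ and then corrected.

Finally, concatenate plans for a non-identity element and its inverse, and rescale time. ∎

### C.2 The periodic task

Fix the plan $(\bar w,Z)$ of Lemma C.1 with $k=6L+1$. Constants below may depend on this plan. For small $r$, put

$$h=r^{1/6},\qquad\eta=r^{L-2},\qquad T=h/\eta,\qquad v=1/T,\qquad\kappa=hr^L.$$

Since $L\ge3$,

$$\eta\le h^6,\qquad v\le h^5,\qquad Tr^2v^2=\kappa/h^2.\tag{16}$$

On each constant piece of the plan, $R=(s_1I-F_Z)^{-1}$ is positive definite. With $d=p+q$, choose $\lambda>0$ large and vectors $b_j$ such that

$$\bar w\bar w^T+2\sum_{j=1}^db_jb_j^T=\lambda R.$$

Stretch the plan to duration $T$. Cut each piece into $\lceil h^{-2}\rceil$ equal *rounds*, each of length $\tau\asymp h^3/\eta$. Cut each round into $2d+1$ equal *slots*, and give $w$ the successive values

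$$(2d+1)v\,\bar w,\quad(2d+1)v\,b_1,\quad-(2d+1)v\,b_1,\quad\dots,\quad-(2d+1)v\,b_d.$$

Keep $Z$ unchanged. By construction,

$$\int_{\rm round}ww^T\,dt\ \text{ is a scalar multiple of }R.\tag{17}$$

From now on, $U_0,V_0$ solve (14) with this $w$. The added movements retrace themselves, so the frames agree with the stretched plan at the end of every round and differ from it by $O(h^2)$ in between. Define the $T$-periodic task

$$\Sigma(t)=U_0\begin{bmatrix}S&s_1^{2/L-1}e_1w_V^T\\s_1^{2/L-1}w_Ue_1^T&Z\end{bmatrix}V_0^T.\tag{18}$$

For small $r$, it stays within $\varepsilon'$ of $\Sigma_*$. By Theorem 3.1, its off-diagonal blocks are exactly those needed to move a rank-$m$ network along $U_0(S\oplus0)V_0^T$. By (15) and the spectral gap, this path stays within $O(\varepsilon')$ of $W_*$, with a constant that depends only on $\Sigma_*$.

### C.3 The learned modes

Consider a zero-balanced network, and apply the coordinates (6) to $U_0^TWV_0$. Its frames are $U=U_0e^{\Omega(\xi)}$ and $V=V_0e^{\Omega(\zeta)}$. Expansion gives

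$$\begin{aligned}
M_U&=w_Ue_1^T+\dot\xi+O(v\|y\|+\|y\|\|\dot y\|),\\
A_U&=\xi_1w_U^T-w_U\xi_1^T+O(v\|y\|^2+\|y\|\|\dot y\|),\\
\Sigma_{21}&=s_1^{2/L-1}w_Ue_1^T-\xi S+Z\zeta+O(v\|y\|+\|y\|^2),
\end{aligned}\tag{19}$$

with the corresponding formulas on the input side. Moreover, $A^B=O(v\|y\|+\|y\|\|\dot y\|)$, and both $\Sigma_{11}-S$ and $\Sigma_{22}-Z$ are $O(v\|y\|+\|y\|^2)$.

Suppose for now that $\operatorname{Tr}G_D\le2r^2$ and $\|y\|\le r^2$. Put $\Gamma=H_D\oplus G_D$, and substitute (19) into (4) and (5). The result is the contracting system (9), with the forcing $s_1^{-2/L}\Gamma w$ added to $\dot\ell_1$, up to an error

$$O\big((r^2+v)(\|y\|+\|\dot y\|)+r^Lv\big).\tag{20}$$

Hence $\dot y=O(\|y\|+r^2v)$ and $\frac d{dt}\|y\|\le-c\|y\|+C_1r^2v$. With $C_0=2C_1/c$, define the compact neighbourhood of $W_*$

$$\mathcal N=\{W:\ \|y\|\le C_0r^2v,\ \operatorname{Tr}G_D\le r^2\}$$

in the coordinates (6). The moving and fixed coordinates agree at times $0$ and $T$.

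Let $W(0)\in\mathcal N$. Then $\|y(t)\|<C_0r^2v$ for $t>0$. By (7), $\operatorname{Tr}G_D$ changes by $O(Tr^L)=O(hr^2)$. Both provisional bounds therefore hold on $[0,T]$, and the error (20) is $O(r^2vh^5)$.

Within a slot starting at $t_0$, the values $w,Z$ are constant and $\dot\Gamma=O(r^2\eta)$. Variation of constants yields

$$\ell_1=s_1^{-1}R\Gamma w+r^2v\,O\big(e^{-c(t-t_0)}+h^5\big).$$

By (19), $A_U$ and $A_V$ are the diagonal blocks of

$$s_1^{-1}(R\Gamma ww^T-ww^T\Gamma R)+r^2v^2\,O\big(e^{-c(t-t_0)}+h^5\big).$$

Over a round, $\Gamma$ changes by $O(r^2h^3)$. If we freeze it, (17) makes the integral of the leading term a multiple of $R\Gamma R-R\Gamma R=0$. The transients contribute $O(r^2v^2)$, and $1/\tau=O(h^3)$. Thus

$$A=O(r^2v^2),\qquad\int_{\rm round}A\,dt=O(\tau r^2v^2h^3).\tag{21}$$

### C.4 The unlearned modes

Rescale the unlearned triple as $\hat\theta=(\hat D,\hat G,\hat H)=(D/r^L,G_D/r^2,H_D/r^2)$. Equation (4) becomes

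$$\dot{\hat\theta}=\eta X_Z(\hat\theta)-\eta r^LX_{\hat D}(\hat\theta)-A\cdot\hat\theta+O(\eta r^2v^2).\tag{22}$$

Let $\Psi_t$ be the flow of the first term on a fixed large ball in the vector space of triples. Since $\eta T=h$, it differs from the identity by $O(h)$ in $C^2$. Iterating its integral equation $6L+1$ times expresses $\Psi_T$ through the integrals of Lemma C.1, all of which vanish. The remainder gives

$$\Psi_T=\mathrm{id}+O(h^{6L+2})=\mathrm{id}+O(h\kappa).$$

The derivative of $\Psi_t^{-1}(\hat\theta(t))$ is the Jacobian of $\Psi_t^{-1}$ applied to the last three terms of (22). We integrate them in turn.

1. The damping term gives $-\kappa X_{\hat D(0)}(\hat\theta(0))+O(h\kappa)$.
2. The rotation term is linear in $A$, with a bounded coefficient that changes by $O(\eta\tau)=O(h^3)$ per round. By (21) and (16), its integral is $O(Tr^2v^2h^3)=O(h\kappa)$.
3. The remainder gives $O(\eta\kappa/h^2)=O(h\kappa)$.

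Taking the trace of the $G$ component, and using $\|\hat D\|^2=\operatorname{Tr}(\hat G^L)$, we obtain

$$\operatorname{Tr}\hat G(T)=\operatorname{Tr}\hat G(0)-2\kappa\operatorname{Tr}\big(\hat G(0)^L\big)+O(h\kappa),$$

uniformly on $\mathcal N$. If $\operatorname{Tr}\hat G(0)\in[\frac12,1]$, the negative term dominates the error for small $r$. If $\operatorname{Tr}\hat G(0)<\frac12$, the right side is also less than one.

Fix such an $r$. One period now sends every zero-balanced network with $W\in\mathcal N$ to a network with $W\in\operatorname{int}\mathcal N$. Throughout the period, $\|W-W_*\|<\varepsilon$.

### C.5 Unbalanced weights and finite cycles

The set of weights with $W\in\mathcal N$ and $\max_l\|\Lambda_l\|\le1$ is compact. Otherwise, normalising an unbounded sequence would give a nonzero zero-balanced network with $W=0$, which is impossible.

The conclusions of Section C.4 are open conditions. By compactness, there is $\beta>0$ such that they also hold whenever $W(0)\in\mathcal N$ and $\max_l\|\Lambda_l\|\le\beta$. They continue to hold for every flow that is uniformly close enough on this compact set over one period. Since imbalance is conserved, the open set

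$$\mathcal T=\{W\in\operatorname{int}\mathcal N,\ \max_l\|\Lambda_l\|<\beta\}$$

is mapped into itself by each such gradient flow. A fine piecewise constant approximation of (18) is an $\varepsilon$-cycle with this property, as is any small perturbation of its tasks and durations. This proves sufficiency.

### C.6 Necessity

Suppose that $L=2$, or $m=0$, or $p=q=1$, and that a trap exists for a small $\varepsilon$. It contains a zero-balanced network with $W=S\oplus\sigma e_1e_1^T$ for some $\sigma>0$. Use the frames (6), or constant frames if $m=0$. Along the trapped trajectory, $\Sigma_{22}=Z_*+O(\varepsilon)$ and $A=O(\varepsilon)$. In the last two cases, $A=0$.

The block $D=\sigma ab^T$ keeps rank one, with unit vectors $a,b$. Equation (4) gives

$$\dot a=\sigma^{1-2/L}(I-aa^T)\Sigma_{22}b-A_Ua,\qquad\dot\sigma=L\sigma^{2-2/L}(a^T\Sigma_{22}b-\sigma),\tag{23}$$

and the transposed equation for $b$. In all three cases, $g=a^TZ_*b$ therefore satisfies

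$$\dot g=\sigma^{1-2/L}\big(\|Z_*b\|^2+\|Z_*^Ta\|^2-2g^2+O(\varepsilon)\big).$$

Choose $g_0\in(0,s_{m+1})$ that is not a singular value of $Z_*$. On the compact, possibly empty, set $\{g=g_0\}$, the bracket is positive for small $\varepsilon$. Since $g(0)=s_{m+1}$, we have $g>g_0$ forever. Then (23) gives $\dot\sigma\ge\frac12Lg_0\sigma^{2-2/L}$, which contradicts $\sigma<\varepsilon$. ∎

## D Appendix: Applications

### D.1 Proof of Corollary 6.1

The analysis of the initial escape follows the approach of [11, 12]. Write $\omega$ for the vector of all weights. Take a cycle from Appendix C, decreasing $\varepsilon$ as required below. Let $\bar\Sigma$ be its time average, and put $f(\omega)=\langle\bar\Sigma,W\rangle$.

**The direction of escape.** At a critical point of $f$ on the unit sphere with $f>0$, we have $\nabla f=\lambda\omega$ with $\lambda=Lf>0$. The identity $W_{l+1}^T\nabla_{l+1}f=(\nabla_lf)W_l^T$ shows that the network is zero-balanced. The equations for the first and last layers then show that its modes are singular pairs of $\bar\Sigma$, with singular values $\bar s_j>0$.

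Suppose that there are at least two modes, and vary their squared layer amplitudes $x_j$ with the sum fixed. The function $\sum_j\bar s_jx_j^{L/2}$ is strictly convex, so the Hessian has a positive direction. If there is one mode and it is not the strongest, rotating it towards the strongest also gives a positive direction. Thus each such critical point is a maximiser or a strict saddle.

Analytic gradient flows on a sphere converge, by Łojasiewicz's theorem, and the initial points that converge to strict saddles form a null set [10]. The direction of a solution of $\dot\omega=\nabla f$ follows gradient ascent on the sphere, up to a time change. It therefore approaches the maximisers for almost every $\omega_0$ with $f(\omega_0)>0$. For standard Gaussian $\omega_0$, this event has probability $\frac12$, by changing the sign of one layer. Fix such an $\omega_0$.

**An invariant cone.** Let $f_*=\langle\Sigma_*,W\rangle$, with maximum $\mu$ on the sphere. Choose a small $\delta$ for which $(1-\delta)\mu$ is a regular value, and put

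$$\mathcal C=\{f_*\ge(1-\delta)\mu\|\omega\|^L\}.$$

On $\mathcal C$, the matrix $W/\|W\|$ tends uniformly to $e_1e_1^T$ as $\delta\to0$. Choose $\rho$ and then $\varepsilon$ sufficiently small. While $\|\omega\|\le\rho$, we have $\Sigma(t)-W=\Sigma_*+O(\varepsilon+\rho^L)$. The cone is then forward invariant, and on it

$$c\|\omega\|^{L-1}\le\tfrac d{dt}\|\omega\|\le C\|\omega\|^{L-1},\tag{24}$$

with constants independent of $\delta$. Its interior contains the maximisers of $f$.

Start (1) from $\alpha\omega_0$. By averaging, $\omega/\alpha$ converges to the solution of $\dot\omega=\nabla f$ on the time scale $\alpha^{2-L}$. The trajectory thus enters $\mathcal C$ at norm $O(\alpha)$ and later reaches norm $\rho$. By (24), the time between these events tends to infinity.

**Entering the trap.** Shift time so that the norm equals $\rho$ at time zero. Every sequence $\alpha\to0$ has a subsequence along which the phase of the cycle and the trajectories converge. The limit is zero-balanced and lies in $\mathcal C$ for all $t\le0$.

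By (24), $\sigma_1(t)^{-(1-2/L)}\ge c|t|$ for $t<0$. If $\sigma_2(0)>0$, then (3) gives

$$\sigma_2(t)^{-(1-2/L)}\le\sigma_2(0)^{-(1-2/L)}+C|t|.$$

As $t\to-\infty$, the ratio $\sigma_2/\sigma_1$ would have a positive lower bound independent of $\delta$. This is impossible in $\mathcal C$ for small $\delta$, so the limit has rank one.

The zero-balanced rank-one states in $\mathcal C$ of norm $\rho$ form a compact set. Under the constant task $\Sigma_*$, they obey (23) with $\Sigma_{22}$ replaced by $\Sigma_*$ and $A=0$. Their alignment $a^T\Sigma_*b$ exceeds $s_2$ and increases to $s_1$, so they converge to $W_*$. They all reach $\|y\|<\delta_0/2$ within a common time. For small $\varepsilon$, they therefore reach $\|y\|<\delta_0$ under the cycle, and then converge to $y_0$ by Lemma 3.2.

The period map preserves rank and sends $\mathcal N$ into its interior, so its rank-one fixed point lies in $\operatorname{int}\mathcal N$. The limiting trajectory is consequently in $\mathcal T$ at the start of some period. Since $\mathcal T$ is open, so are the approximating trajectories far enough along the subsequence.

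The sequence was arbitrary, so $\alpha\omega_0$ is trapped for all small $\alpha$. Fatou's lemma completes the proof. ∎

### D.2 Proof of Corollary 6.2

The spanning condition gives an affine map $\Sigma\mapsto\pi(\Sigma)\in\mathbb R^n$ with $\pi_j(\Sigma_*)=1/n$ and

$$\sum_j\pi_j(\Sigma)=1,\qquad\sum_j\pi_j(\Sigma)\,(x_jx_j^T,y_jx_j^T)=(I,\Sigma).$$

Take the periodic task (18) close enough to $\Sigma_*$ that every $\pi_j(\Sigma(t))$ is positive and within $\varepsilon/2$ of $1/n$. Its gradient field is the $\pi(\Sigma(t))$-average of the single-example gradient fields.

Divide the period into equal intervals and assign one example to each. As the intervals shrink, we can choose the assignments so that the indicator of example $j$ converges weakly to $\pi_j(\Sigma(t))$. The frequencies converge, and by averaging the flows converge uniformly. Every single-example flow conserves the imbalances. Section C.5 therefore provides the trap for a sufficiently fine division. ∎
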